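\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}^d}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\EEE}{\mathbb{E}}
\newcommand{\dd}{\,d}
\newcommand{\loss}{\ell}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\wdom}{\mathcal{W}}
\newcommand{\va}{{\boldsymbol{a}}}
\newcommand{\vw}{{\boldsymbol{w}}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\snorm}[1]{\left| #1 \right|}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\vdiv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Equidistribution and optimal approximation rates at local minima of finite shallow neural networks}
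\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

  Barron type sampling bounds for shallow networks are smallest if all neurons carry the same share of the target. Such equidistribution is known for locally optimal weight distributions and for critical points of networks with one input. It has been open for finite networks with several inputs.

  We prove it in every dimension, for networks with dropout and a class of activations that includes ReLU networks on the sphere with a linear skip connection. Every local minimum below a width independent loss level is equidistributed, down to the distance between neighbouring neurons, on each compact connected set near which the weight density of the target is continuous and non-zero. If this density is positive everywhere, each such ReLU network of width $m$ is at distance $m^{-\frac{1}{2} - \frac{3}{2d}}$ from the mean field minimizer, up to constants. For $d \ge 3$ and a fixed dropout rate, its error is within a constant factor of the best approximation by $m$ neurons. For uniform inputs and analytic targets, the results apply to the limits of noise free gradient flow from random initialization.

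\end{abstract}

\section{Introduction}

Much of the theory of shallow neural networks compares a finite network with a target in integral form,
\begin{align} \label{eq:network}
  f_{\va,\vw} & = \sum_{i=1}^m a_i \sigma(w_i), &
  f & = \int \sigma(w) \dd \phi(w).
\end{align}
Here $\sigma$ maps a $d$-dimensional weight domain $\wdom$ to a Hilbert space $\hs$ and $\phi$ is a finite signed measure. Approximation theory constructs good weights from $\phi$. Gradient methods, in contrast, return a local minimum at best. In this paper, we ask how good the local minima are.

\subsection{Approximation Theory}

Drawing the $w_i$ from a distribution $\pi$ and setting $a_i = \frac{1}{m} \frac{d\phi}{d\pi}(w_i)$ gives an error of order $m^{-1/2}$ \cite{Barron1993}. The constant is smallest for $d\pi$ proportional to $\norm{\sigma} d|\phi|$, where it is bounded by the Barron norm $\snorm{f}_B = \int \norm{\sigma} \dd |\phi|$. This choice is characterized by the \emph{equidistribution} property
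\begin{equation} \label{eq:equidistribution-intro}
  |a_i| \norm{\sigma(w_i)} = \text{constant in } i.
\end{equation}
Carefully placed weights are more accurate than independent ones. For ReLU activations they achieve the optimal rate $m^{-\frac{1}{2} - \frac{3}{2d}}$ \cite{Bach2017, SiegelXu2024}.

\subsection{Mean Field Limit}

Welper \cite{Welper2026} proposes the expected sampling error as a training objective and shows that its local minimizers in the space of distributions $\pi$ are equidistributed. On a finite set of particles, this objective becomes the dropout loss
\begin{equation} \label{eq:loss}
  \loss(\va, \vw) = \norm{f_{\va,\vw} - f}^2 + \gamma \sum_{i=1}^m a_i^2 \norm{\sigma(w_i)}^2,
\end{equation}
see Section \ref{sec:loss}.

The step from distributions to particles changes the problem. A distribution can transfer a little mass between any two points, and this is what forces \eqref{eq:equidistribution-intro}. A particle can only move a short distance. Stationarity of \eqref{eq:loss} then says that the gradient of a certain function vanishes at $m$ points, which does not make this function constant. Whether finite networks equidistribute is left open in \cite[Section 4]{Welper2026}, and the same paper names sharp bounds for particle approximations as an open problem.

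\subsection{New Contributions}

We answer both questions for activations with an elliptic Gram operator and targets with a continuous, non-vanishing weight density. Call $(\va, \vw)$ \emph{stable} if the gradient of \eqref{eq:loss} is zero and its Hessian is positive semi-definite. All local minima are stable. For ReLU networks on $\sphere$ with a linear skip connection and fixed $\gamma$, the results are as follows. The level $\epsilon_0 > 0$ and all constants are independent of $m$.
\begin{enumerate}

  \item Theorem \ref{th:equidistribution}: Stable points with $\loss \le \epsilon_0$ satisfy \eqref{eq:equidistribution-intro}, up to a small relative error, on every compact connected set near which $\phi$ has a continuous non-zero density. There, the neurons follow the density $\norm{\sigma} |\phi|$ on all scales above their spacing. Elsewhere $\phi$ is arbitrary.

  \item Theorem \ref{th:approximation}: If the density is positive everywhere, the loss of each such point exceeds the mean field minimum by an amount of exact order $m^{-1-\frac{3}{d}}$. For $d \ge 3$,
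  \begin{equation*}
    \norm{f_{\va,\vw} - f}
    \lesssim m^{-\frac{1}{2} - \frac{3}{2d}}
    \lesssim \inf_{\va', \vw'} \norm{f_{\va',\vw'} - f}.
  \end{equation*}

  \item Theorem \ref{th:landscape}: For uniform inputs, nearly constant densities and large $\gamma$ and $m$, this holds for \emph{all} stable points, with no condition on the loss. Every smooth even target is of this type after adding a large constant.

  \item Corollary \ref{cor:flow}: For uniform inputs and analytic targets, gradient flow from random initialization converges to a stable point with $\loss \le \epsilon_0$, with high probability.

\end{enumerate}
The proof is a regularity theory for stable points. Second order optimality provides a Caccioppoli type inequality, which we iterate from a fixed scale down to the spacing of the neurons.

\subsection{Literature Review}

\paragraph{Approximation}

Optimal rates for Barron smoothness are proven in \cite{Bach2017, SiegelXu2024}. Greedy algorithms attain them by solving a global optimization problem in each step \cite{SiegelXu2022}. For square integrable densities, a fixed quasi-uniform set of inner weights suffices \cite{LiuMaoXu2025}. Thus, the existence of networks with our rate is known. What is new is that stable points cannot miss it. Our lower bound is the classical bump function argument for quadrature rules, see e.g. \cite{Brandolini2014}.

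\paragraph{Landscape Analysis}

The closest results are \cite{Welper2026}, for distributions, and \cite{Welper2024}, which proves equidistribution and approximation bounds for critical points in one dimension. For linear networks, dropout equalizes the neurons at local minima \cite{MianjyAroraVidal2018}. Without dropout, ReLU networks have spurious local minima \cite{SafranShamir2018}, and arbitrarily wide networks can have local minima that realize one fixed narrow network \cite{FukumizuAmari2000, EffectiveWidth2026}.

Our second order test moves nearby neurons in opposite directions. For coinciding neurons, this is the splitting test of \cite{FukumizuAmari2000, LiuWuWang2019, SafranYehudaiShamir2021}.

\paragraph{Mean Field Limits}

Qualitative convergence for $m \to \infty$ goes back to \cite{ChizatBach2018, MeiMontanariNguyen2018}. The penalty in \eqref{eq:loss} is studied with Langevin noise in \cite{TakakuraSuzuki2024, WangMousaviChizat2024}, and without noise at infinite width in \cite{BarboniPeyreVialard2025}. The paper \cite{ChizatColombo2026} proves local convergence rates at infinite width for targets with a density. Like us, it treats the ReLU loss on the sphere as a negative Sobolev norm. Finite and infinite width flows are compared uniformly in time in \cite{GlasgowBruna2026}. These papers follow particular dynamics and do not describe the set of local minima at finite width.

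\paragraph{Particle Systems}

Global minimizers of Coulomb and Riesz energies are known to equidistribute on microscopic scales \cite{RotaNodariSerfaty2015, PetracheRotaNodari2018}. The proofs compare with competing configurations, which is not possible for local minima. The Laplacian of the potential is used in \cite{Balague2013} to bound the dimension of locally minimizing measures. Our iteration over scales follows the pattern of large scale regularity in homogenization \cite{AvellanedaLin1987}. That functions with many zeros are small is a standard tool of scattered data approximation \cite{NarcowichWardWendland2005}.

\subsection{Notations}

The domain $\wdom$ is a compact, connected, smooth Riemannian manifold of dimension $d \ge 1$ without boundary. Its volume is normalized to one, $B(z,r)$ are its geodesic balls and $H^t$ its Sobolev spaces. We identify measures with their densities and write $\bar{v}$ for the mean and $\osc v = \sup v - \inf v$ for the oscillation of a function. The norm of $\hs$ is $\norm{\cdot}$. The brackets $\dualp{\cdot,\cdot}$ denote both its inner product and the $L^2$ duality on $\wdom$. We write $A \lesssim B$ for $A \le CB$ with $C$ independent of $m$, $\gamma$ and the weights, and $A \sim B$ if $A \lesssim B \lesssim A$.

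\section{Finite Networks and Elliptic Activations}

\subsection{The Loss}
\label{sec:loss}

Dropout \cite{Srivastava2014} keeps each neuron independently with probability $p$ and divides it by $p$. The expected squared error is \eqref{eq:loss} with $\gamma = (1-p)/p$.

The loss of \cite{Welper2026} averages $n \ge 2$ independent uniform samples from the particles $b_i \sigma(w_i)$, $i = 1, \dots, m$. With $a_i = \frac{n-1}{nm} b_i$ and $\gamma = \frac{m}{n-1}$, expanding the square shows that it equals $\frac{n}{n-1} \loss(\va, \vw) - \frac{1}{n-1} \norm{f}^2$. Hence, with trainable $b_i$, it has the same stable points. To cover both cases, we allow all $\gamma$ above an arbitrary fixed $\gamma_0 > 0$.

With $\lambda := \gamma / m$, the mean field counterpart of \eqref{eq:loss} is $\norm{\int a \sigma \dd \pi - f}^2 + \lambda \int a^2 \norm{\sigma}^2 \dd \pi$. Its infimum over functions $a$ and distributions $\pi$ is
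\begin{equation} \label{eq:mean-field}
  \loss_\lambda := \inf_F \norm{F - f}^2 + \lambda \snorm{F}_B^2 \le \lambda \snorm{f}_B^2.
\end{equation}
We denote the minimizer by $f_\lambda$. In the cases where we need it, it is computed in Appendix \ref{sec:proof:approximation}.

\subsection{Elliptic Activations}

The Gram operator of the activation is $(K\nu)(w) = \int \dualp{\sigma(w), \sigma(v)} \dd \nu(v)$. We make the following assumption throughout the paper.

\begin{assumption} \label{assumption}
  The map $\sigma$ is continuous and $\norm{\sigma(\cdot)}$ is smooth and positive. The operator $K$ is an injective, elliptic, classical pseudodifferential operator of order $-2s$, where
  \begin{equation*}
    s = \frac{d+1}{2} + k
  \end{equation*}
  for an integer $k \ge 1$.
\end{assumption}

The kernel of an operator of order below $-d-2$ is $C^2$, and therefore so is the loss. The main example is verified in Appendix \ref{sec:proof:elliptic}.

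\begin{lemma} \label{lemma:elliptic}
  Let $\wdom = \sphere / \{\pm 1\}$ and let $\hs$ be the $L^2$ space of a smooth, positive, even density on $\sphere \subset \real^{d+1}$. For odd $k$, the activation $\sigma(w)(x) = |w \cdot x|^k$ satisfies Assumption \ref{assumption}. Every smooth even $f$ has a smooth density $\phi$, and adding a constant $c$ to $f$ adds a fixed positive multiple of $c$ to $\phi$. For uniform inputs, $\norm{\sigma(\cdot)}$ is constant and $K$ commutes with the Laplacian $\Delta$.
\end{lemma}

The case $k=1$ covers ReLU networks $\sum_i a_i \relu(w_i \cdot x) + c \cdot x$ with a skip connection that is not dropped out. Indeed, use $\relu(t) = \frac{1}{2}|t| + \frac{1}{2} t$ and substitute $c' = c + \frac{1}{2} \sum_i a_i w_i$. The dropout loss splits into a least squares problem for $c'$ and the loss \eqref{eq:loss} for the even part of $f$, with activation $\frac{1}{2}|w \cdot x|$ and $2 \gamma$ in place of $\gamma$.

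By homogeneity, the lemma also covers centered Gaussian inputs with one-homogeneous targets. Through the map $x \mapsto (x,1)/|(x,1)|$, it covers networks with biases on $\real^d$ for the input density $(1+|x|^2)^{-(d+3)/2}$. It does not cover networks with biases on bounded domains.

\subsection{Example}

Some condition on the target is necessary. If the support of $\phi$ has several components, neurons can be trapped in the wrong one. The proof is in Appendix \ref{sec:proof:example}.

\begin{lemma} \label{lemma:example}
  Let $\sigma(w)(x) = |w \cdot x|$ with uniform inputs and $f = \sigma(e_1) - \sigma(e_2)$. There is a constant $C$ such that for all integers $C \gamma \le n \le m/2$, the loss has a strict local minimum with $n$ neurons at $e_1$ and $m-n$ neurons at $e_2$. It satisfies $\loss \lesssim \gamma/n$ and $\norm{f_{\va,\vw} - f} \sim \gamma / n$.
\end{lemma}

For fixed $\gamma$ and large fixed $n$, these minima have small loss, but they are not equidistributed and do not improve as $m \to \infty$. We show next that this cannot happen within one component of a continuous density.

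\section{Main Results}

\subsection{Equidistribution}

The first result is local in the weight domain and is proven in Appendix \ref{sec:proof:equidistribution}.

\begin{theorem} \label{th:equidistribution}
  Let $\gamma_0 > 0$ and let $\Sigma \subset \wdom$ be non-empty, compact and connected. Assume that in a neighbourhood of $\Sigma$ the measure $\phi$ has a continuous density without zeros. Then there are $\epsilon_0, r_0 > 0$ such that the following holds for all $m \in \mathbb{N}$, all $\gamma \ge \gamma_0$ and every stable point with $\loss := \loss(\va,\vw) \le \epsilon_0$. There is a number $\alpha$ with $1/m \lesssim \alpha \lesssim \loss / \gamma$ such that:
  \begin{enumerate}
    \item For all $w_i \in \Sigma$, the weight $a_i$ has the sign of $\phi$ and
    \begin{equation*}
      \left| \frac{|a_i| \norm{\sigma(w_i)}}{\alpha} - 1 \right| \lesssim \frac{\alpha^{2k/d}}{\gamma}.
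    \end{equation*}
    \item For all balls $B = B(z,r)$ with $z \in \Sigma$ and $\alpha^{1/d} \le r \le r_0$,
    \begin{equation*}
      \left| \frac{\alpha \, \#\{i : w_i \in B\}}{\int_B \norm{\sigma} \dd |\phi|} - 1 \right|
      \lesssim \left( \frac{\alpha^{1/d}}{r} \right)^{1/2} + \loss^{1/2}.
    \end{equation*}
  \end{enumerate}
  All constants depend only on $\sigma$, $\phi$, $\Sigma$ and $\gamma_0$.
\end{theorem}

The first part is \eqref{eq:equidistribution-intro}. In particular, $\Sigma$ contains no inactive neurons and no cancelling pairs. The second part says that the neurons follow the optimal sampling density and have neither gaps nor clusters beyond the scale $\alpha^{1/d}$. In the setting of Lemma \ref{lemma:elliptic}, the theorem applies to every smooth even target, in each component of $\{\phi \ne 0\}$. It does not compare the values of $\alpha$ in different components.

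\subsection{Approximation}

If there is only one component, we obtain sharp error bounds, proven in Appendix \ref{sec:proof:approximation}. Note that $\frac{s}{d} = \frac{1}{2} + \frac{2k+1}{2d}$.

\begin{theorem} \label{th:approximation}
  Let $\gamma_0 > 0$ and let $\phi$ have a continuous positive density on $\wdom$. There is an $\epsilon_0 > 0$ such that for all $m \in \mathbb{N}$, $\gamma \ge \gamma_0$ and $\lambda = \gamma/m$, every stable point with $\loss(\va,\vw) \le \epsilon_0$ satisfies
  \begin{gather}
    \label{eq:particle}
    m^{-2s/d} \lesssim \norm{f_{\va,\vw} - f_\lambda}^2 \le \loss(\va,\vw) - \loss_\lambda \lesssim m^{-2s/d},
    \\ \label{eq:error}
    \norm{f_{\va,\vw} - f} \lesssim m^{-s/d} + \frac{\gamma}{m},
    \\ \label{eq:weights}
    \max_i \Big| m \, a_i \norm{\sigma(w_i)} - \snorm{f}_B \Big| \lesssim \frac{m^{-2k/d}}{\gamma} + \frac{\gamma}{m}.
  \end{gather}
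  Conversely, every network of width $m$ satisfies $\norm{f_{\va',\vw'} - f} \gtrsim m^{-s/d}$.
\end{theorem}

Estimate \eqref{eq:particle} gives the exact order of the particle approximation error, simultaneously for all stable points below the level $\epsilon_0$. The term $\gamma/m$ in \eqref{eq:error} is the bias $\norm{f_\lambda - f}$ of dropout. For a fixed dropout rate and $d \ge 2k+1$, it is dominated by the first term, so that
\begin{equation*}
  \norm{f_{\va,\vw} - f} \le C \inf_{\va' \in \real^m, \, \vw' \in \wdom^m} \norm{f_{\va',\vw'} - f}
\end{equation*}
with $C$ independent of $m$. The comparison is with the best approximation of the given target, by networks of the same width and with unrestricted weights.

\subsection{The Full Landscape}

For symmetric problems, the condition on the loss can be removed. The proof is in Appendix \ref{sec:proof:landscape}.

\begin{theorem} \label{th:landscape}
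  Assume that $\norm{\sigma(\cdot)}$ is constant and that $K$ commutes with $\Delta$. There is a $\delta_0 > 0$, depending only on $\sigma$, with the following property. If $\phi$ has a continuous positive density with $|\phi / \bar{\phi} - 1| \le \delta_0$ and if $1/\delta_0 \le \gamma \le \delta_0 m$, then every stable point satisfies the conclusions of Theorem \ref{th:approximation} and of Theorem \ref{th:equidistribution} with $\Sigma = \wdom$.
\end{theorem}

By Lemma \ref{lemma:elliptic}, for uniform inputs this includes $f + c$ for every smooth even $f$ and all large constants $c$. Equivalently, the network has a fixed output offset $-c$. For $d \ge 2k+1$, fixed $\gamma \ge 1/\delta_0$ and large $m$, every critical point is then either a strict saddle or a best approximation up to a constant factor.

\subsection{Idea of the Proof}

Let $\norm{\sigma} = 1$, $\mu = \sum_i a_i \delta_{w_i}$ and $g = K(\mu - \phi)$. The squared error is equivalent to $\norm{g}_{H^s}^2$, and stationarity gives $\gamma a_i = -g(w_i)$. So equidistribution means that $g$ is nearly constant. If $\phi$ is constant and $K$ commutes with $\Delta$, then
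\begin{equation*}
  - \sum_i a_i \Delta g(w_i) = \dualp{-\Delta g, K^{-1} g} \sim \norm{g - \bar{g}}_{H^{s+1}}^2,
\end{equation*}
and stability bounds the left hand side by $C \sum_i a_i^2$. Hence, stability controls one derivative more than the loss.

We use a localized form of this identity. If $\nabla g$ is small at some scale, the neurons leave only small gaps at this scale. Since $\nabla g$ vanishes at all active neurons, the error terms of the localization are then smaller still. This shows that $\nabla g$ is small at half the scale, and we repeat until single neurons become visible.

\section{Gradient Flow}

As in \cite{Welper2026, TakakuraSuzuki2024}, we keep the outer weights optimal and train the inner ones:
\begin{align} \label{eq:flow}
  L(\vw) & := \min_\va \loss(\va, \vw), &
  \dot{\vw} & = - \nabla L(\vw).
\end{align}
By Maurey sampling, a random initialization is already below the level $\epsilon_0$ for large $m$. This gives the following result, proven in Appendix \ref{sec:proof:flow}.

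\begin{corollary} \label{cor:flow}
  Let $\sigma(w)(x) = |w \cdot x|$ with uniform inputs on $\sphere$, let $f$ be even and real analytic, and let $\gamma \ge \gamma_0$. For independent uniform $w_i(0)$, the flow \eqref{eq:flow} converges almost surely to a stable point. For $0 < \tau < 1$, the limit satisfies
  \begin{equation*}
    \loss \le \frac{1+\gamma}{\tau m} \int \phi(w)^2 \norm{\sigma(w)}^2 \dd w
  \end{equation*}
  with probability at least $1-\tau$. On this event, Theorem \ref{th:equidistribution} applies to any given compact connected $\Sigma \subset \{\phi \ne 0\}$, with $1/m \lesssim \alpha \lesssim 1/(\tau m)$, once $m \ge C \gamma / \tau$. If $\phi > 0$, Theorem \ref{th:approximation} applies as well.
\end{corollary}

Thus, for positive densities, the flow moves the neurons from the uniform to the optimal sampling density, at finite width and without noise or resampling.

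\section{Conclusion}

For elliptic activations, second order optimality of the dropout loss forces finite networks to equidistribute. For targets with a positive weight density, it also forces the optimal rate of particle approximation and, for $d \ge 2k+1$ and a fixed dropout rate, a best approximation of the target up to a constant factor.

Several questions remain open. We consider the population loss, do not track the dependence of constants on $d$ and $f$, and give no bound on the training time. We do not know if the level $\epsilon_0$ can be removed for all positive densities. Finally, the zeros of $\phi$ and networks with biases on bounded domains require further ideas.

\appendix

\section{Auxiliary Results}

\subsection{Operators}

Replacing $\sigma$, $a_i$ and $\phi$ by $\sigma / \norm{\sigma}$, $a_i \norm{\sigma(w_i)}$ and $\norm{\sigma} \phi$ preserves Assumption \ref{assumption}, the loss and its stable points. Hence, except in Appendix \ref{sec:proof:elliptic}, we assume that $\norm{\sigma(w)} = 1$.

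The operator $K$ is elliptic, symmetric, non-negative and injective, and therefore invertible. By \cite{Seeley1967}, $P := K^{-1}$ and $A := P^{1/2}$ are elliptic pseudodifferential operators of orders $2s$ and $s$. It follows that
\begin{align} \label{eq:coercive}
  \dualp{Pv, v} = \norm{Av}_{L^2}^2 & \sim \norm{v}_{H^s}^2, &
  \dualp{K\nu, \nu} & \sim \norm{\nu}_{H^{-s}}^2.
\end{align}
Besides the usual composition and mapping properties, we use two standard estimates. Both carry over from $\real^d$ to $\wdom$ by a fixed partition of unity. First, off the diagonal, the kernel of an operator $Q$ of order $t > 0$ satisfies \cite[Chapter VI, Section 4]{Stein1993}
\begin{equation} \label{eq:kernel}
  |Q(w,w')| \lesssim \dist(w,w')^{-d-t}.
\end{equation}
Second, the Kato--Ponce estimate \cite[Section 3.6]{Taylor1991} bounds the commutator of $A$ with multiplication by a function $\theta$:
\begin{equation} \label{eq:kato-ponce}
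  \norm{[A,\theta] v}_{L^2} \lesssim \norm{\theta}_{C^1} \norm{v}_{H^{s-1}} + \norm{\theta}_{H^s} \norm{v}_{L^\infty}.
\end{equation}

We fix finitely many smooth vector fields $X_j$ with $\nabla v = \sum_j (X_j v) X_j$ for all $v$. For example, multiply local orthonormal frames by cutoffs whose squares sum to one. The adjoints are $X_j^* = -X_j - \vdiv X_j$ and $-\Delta = \sum_j X_j^* X_j$. Hence
\begin{equation} \label{eq:reconstruct}
  v = \bar{v} + \sum_j R_j X_j v,
\end{equation}
where the operators $R_j = (-\Delta)^{-1} X_j^*$ have order $-1$.

\subsection{Scaled Norms}

All radii $r$ below are at most one and at most $1/40$ of the injectivity radius. If $v$ vanishes outside of a ball $B(z, 20 r)$ and $t \ge 0$, we set
\begin{equation*}
  \norm{v}_{t,r} := r^{t - d/2} \norm{v}_{H^t}.
\end{equation*}
By scaling and Poincar\'e's inequality, this is equivalent to the $H^t(\real^d)$ norm of $y \mapsto v(\exp_z(ry))$, uniformly in $z$ and $r$. A \emph{bump at scale $r$} is a smooth function $\zeta$ that vanishes outside of such a ball and satisfies $|\nabla^n \zeta| \le C_n r^{-n}$ for all $n$. Since $s > d/2 + 1$, the corresponding facts on $\real^d$ give, for $0 \le t' \le t$,
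\begin{equation} \label{eq:scaled}
  \begin{aligned}
    \norm{v}_{t',r} & \lesssim \norm{v}_{t,r}, &
    \norm{v}_{L^\infty} + r \norm{\nabla v}_{L^\infty} & \lesssim \norm{v}_{s,r},
    \\
    \norm{\zeta v}_{t,r} & \lesssim \norm{v}_{t,r}, &
    \norm{v}_{s-1,r} & \lesssim \norm{v}_{L^\infty}^{1/s} \norm{v}_{s,r}^{1-1/s},
  \end{aligned}
\end{equation}
as well as $\norm{\zeta}_{t,r} \lesssim 1$.

We use the bumps $\theta_{z,r} = \chi(\dist(\cdot, z)/r)$, where $0 \le \chi \le 1$ is smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. A \emph{partition of unity at scale $r$} consists of non-negative bumps at scale $r$, supported in balls $B(y,r)$ whose centers form a maximal $r/2$-separated set.

\subsection{Optimality Criteria}

For given weights, define
\begin{align*}
  \mu & := \sum_{i=1}^m a_i \delta_{w_i}, &
  g & := \dualp{f_{\va,\vw} - f, \sigma(\cdot)} = K(\mu - \phi), &
  u_j & := X_j g.
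\end{align*}
Since $s - 1 > d/2$, finite measures belong to $H^{1-s}$. Hence $g \in H^{s+1} \subset C^2$ and $u_j \in H^s$. Moreover, $\int \psi \dd(\mu - \phi) = \dualp{Pg, \psi}$ for all $\psi \in H^{s-1}$. From $\norm{f_{\va,\vw} - f}^2 = \dualp{Pg, g}$ and \eqref{eq:coercive}, we obtain
\begin{equation} \label{eq:a-priori}
  \norm{g}_{C^1} + \norm{g}_{H^s} + \norm{u_j}_{H^{s-1}} + |\mu(\wdom) - \phi(\wdom)| \lesssim \loss^{1/2}.
\end{equation}

\begin{lemma} \label{lemma:optimality}
  Let $(\va, \vw)$ be stable, $X = X_j$ and $u = u_j$. There are constants $C$ and $D$, depending only on $\sigma$, such that:
  \begin{enumerate}
    \item $\gamma a_i = -g(w_i)$ and $a_i u(w_i) = 0$ for all $i$.
    \item $-a_i X^2 g(w_i) \le C a_i^2$ for all $i$.
    \item In every ball $B(z,2r)$, all but at most $D$ neurons satisfy $-a_i X^2 g(w_i) \le C r^{2k-1} a_i^2$.
    \item For smooth $\theta$ and $\psi = \theta^2 u$, we have
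    \begin{equation} \label{eq:identity}
      \dualp{Pu, \psi} = - \sum_i \theta(w_i)^2 a_i X^2 g(w_i) + \dualp{P' g, \psi} + \int X \psi \dd \phi,
    \end{equation}
    where the operator $P' := X^* P + P X$ has order $2s$.
  \end{enumerate}
\end{lemma}

\begin{proof}

  The first claim says that the derivatives of $\loss$ with respect to $a_i$ and $w_i$ vanish.

  Next, let $w_i$ follow the flow of $X$ with speed $\tau_i \in \real$. The second derivative of the loss along this curve is non-negative and equals
  \begin{equation*}
    2 \sum_i \tau_i^2 a_i X^2 g(w_i) + 2 \dualp{KT, T},
  \end{equation*}
  where $T$ is the distribution $v \mapsto \sum_i \tau_i a_i X v(w_i)$. With \eqref{eq:coercive}, this yields
  \begin{equation} \label{eq:second-order}
    - \sum_i \tau_i^2 a_i X^2 g(w_i) \lesssim \sup_{\norm{v}_{H^s} \le 1} \Big| \sum_i \tau_i a_i X v(w_i) \Big|^2.
  \end{equation}
  By Sobolev embedding, the functions $Xv$ are bounded in $C^{k-1,1/2}$. Moving a single neuron gives the second claim.

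  For the third claim, let $D$ be the dimension of the polynomials of degree at most $k-1$ on $\real^d$. Neurons with $a_i = 0$ satisfy the inequality. Given any $D+1$ other neurons in the ball, we can move only these and choose $\tau \ne 0$ so that $\sum_i \tau_i a_i \delta_{w_i}$ annihilates those polynomials in normal coordinates at $z$. By Taylor's formula and Cauchy--Schwarz, \eqref{eq:second-order} becomes
  \begin{equation*}
    - \sum_i \tau_i^2 a_i X^2 g(w_i) \le C r^{2k-1} \sum_i \tau_i^2 a_i^2.
  \end{equation*}
  Hence, the $D+1$ neurons cannot all violate the inequality.

  Finally, $a_i u(w_i) = 0$ implies
  \begin{equation*}
    \sum_i \theta(w_i)^2 a_i X^2 g(w_i) = \int X \psi \dd \mu = \dualp{X^* P g, \psi} + \int X \psi \dd \phi,
  \end{equation*}
  and $X^* P g = P' g - P u$. The operator $P' = [P, X] - (\vdiv X) P$ has order $2s$.

\end{proof}

\section{Proof of Main Results: Equidistribution}
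\label{sec:proof:equidistribution}

\subsection{Setup}

Let $\Sigma_t$ be the open $t$-neighbourhood of $\Sigma$. After changing the signs of $f$ and $\va$ if necessary, we fix $t_0 > 0$ so that on $\Sigma_{3 t_0}$ the density satisfies $0 < \phi_- \le \phi \le \phi_+$ and has a modulus of continuity $\omega$.

The proof uses small parameters, chosen in the following order: first $\delta \le 1/2$, then $\eta$ and $r_0$, and finally $\epsilon_0$. We always require that $r_0 \le \min\{10^{-5}, t_0^2\}$ and $\eta + r_0/\gamma_0 \le 1$. We abbreviate
\begin{align*}
  q & := 2s - 1 = d + 2k, &
  \kappa & := \delta^{d+k}, &
  V_r & := \Sigma_{t_0 + \sqrt{r}},
\end{align*}
and measure the sizes of $\nabla g$ and $g$ at scale $r$ by
\begin{align*}
  E(z,r) & := r^{-q} \max_j \norm{\theta_{z,r} u_j}_{s,r}, &
  G(r) & := \sup_{V_r} |g|.
\end{align*}
A radius is \emph{dyadic} if it equals $2^n r_0$ for some $n \in \mathbb{Z}$. We call a dyadic $r \le r_0$ \emph{regular} if
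\begin{equation*}
  E(z,r') \le \kappa \quad \text{for all dyadic } r' \in [r, r_0] \text{ and all } z \in V_{r'}.
\end{equation*}

\subsection{The First Scale}

\begin{lemma} \label{lemma:start}
  Given $\delta$, $\eta$ and $r_0$, there is an $\epsilon_0 > 0$ such that for every stable point with $\loss \le \epsilon_0$ the radius $r_0$ is regular and
  \begin{align} \label{eq:small}
    \norm{g}_{L^\infty} & \le \min\{\kappa, \eta \gamma_0 r_0^d\}, &
    \norm{u_j}_{L^\infty} & \le \kappa r_0^q.
  \end{align}
\end{lemma}

\begin{proof}

  The bounds \eqref{eq:small} follow from \eqref{eq:a-priori}. In the rest of this proof, constants may depend on $r_0$ and $\gamma_0$. Let $z \in V_{r_0}$, $u = u_j$ and $\theta = \theta_{z,r_0}$, which is supported in $\Sigma_{3t_0}$. Since $[\theta, P]$ has order $2s-1$,
  \begin{align*}
    \dualp{Pu, \theta^2 u}
    & = \dualp{P \theta u, \theta u} + \dualp{[\theta, P] u, \theta u}
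    \\
    & \ge c \norm{\theta u}_{H^s}^2 - C \norm{u}_{H^{s-1}} \norm{\theta u}_{H^s}.
  \end{align*}
  On the right hand side of \eqref{eq:identity}, the first term is at most $C \sum_i a_i^2 \le C \loss / \gamma_0$, by the second part of Lemma \ref{lemma:optimality}. The other two are at most $C \norm{g}_{H^s} \norm{\theta u}_{H^s}$ and $C \phi_+ \norm{u}_{H^1}$. Since $s \ge 2$, \eqref{eq:a-priori} and Young's inequality give $\norm{\theta u}_{H^s}^2 \lesssim \loss + \loss^{1/2}$. Hence $E(z,r_0) \le \kappa$ for small $\epsilon_0$.

\end{proof}

\subsection{From One Scale to the Next}

In this subsection, we consider a stable point that satisfies \eqref{eq:small}. Constants depend only on $\sigma$, $\phi_\pm$ and the operators $Q$ that appear. In particular, they do not depend on $\delta$, $\eta$ or $r_0$.

\begin{lemma} \label{lemma:regular}
  Let $r$ be regular and $B(z, 20r) \subset V_r$. Let $u = u_j$ and $v = \theta_{z,8r} u$, and let $\psi$ vanish outside of $B(z,4r)$.
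  \begin{enumerate}
    \item[(a)] $\norm{v}_{s,r} \lesssim \kappa r^q$.
    \item[(b)] If $Q$ has order $s+t$ with $t \in \{s-1, s\}$, then $|Q(u - v)| \lesssim \kappa r^{s-1-t}$ on $B(z,4r)$ and
    \begin{equation*}
      |\dualp{Qu, \psi}| \lesssim \kappa r^{d+s-1-t} \norm{\psi}_{t,r}.
    \end{equation*}
    \item[(c)] If $Q$ has order $2s$, then $|\dualp{Qg, \psi}| \lesssim \kappa r^d \norm{\psi}_{s-1,r}$.
    \item[(d)] If $\delta$ is sufficiently small, then $B(z, 2 \delta r)$ contains a neuron with $a_i > 0$, and $|u(z)| \lesssim \delta \kappa r^q$.
  \end{enumerate}
\end{lemma}

\begin{proof}

  (a) Take a partition of unity $\zeta_y$ at scale $r$. Then $v = \sum_y \zeta_y \theta_{z,8r} \cdot \theta_{y,r} u$. The number of non-zero terms is bounded and their centers $y$ lie in $B(z,17r) \subset V_r$. The claim follows from \eqref{eq:scaled}.

  (b) We first show that for all $w \in \wdom$, with $\rho = \dist(w,z)$,
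  \begin{equation} \label{eq:growth}
    |u(w)| \lesssim \kappa (r + \rho^2)^q.
  \end{equation}
  Let $r'$ be the smallest dyadic radius with $\sqrt{r'} \ge \sqrt{r} + \rho$, so that $r \le r' \le 4(r + \rho^2)$. If $r' \le r_0$, then $w \in V_{r'}$, and regularity and \eqref{eq:scaled} give $|u(w)| \lesssim \kappa (r')^q$. If $r' > r_0$, the same bound follows from \eqref{eq:small}.

  The function $u - v$ vanishes on $B(z,8r)$. By \eqref{eq:kernel} and \eqref{eq:growth}, on $B(z,4r)$ we have
  \begin{equation*}
    |Q(u-v)|
    \lesssim \kappa \int_{8r}^{\operatorname{diam} \wdom} (r + \rho^2)^q \rho^{-1-s-t} \dd \rho
    \lesssim \kappa \left( r^{q-s-t} + 1 \right),
  \end{equation*}
  because $2q > s+t$. Since $q - s - t = s-1-t \le 0$, this is the first claim. The second follows from $\norm{\psi}_{L^1} \lesssim r^d \norm{\psi}_{t,r}$, part (a) and
  \begin{equation*}
    |\dualp{Qv, \psi}| \lesssim \norm{v}_{H^s} \norm{\psi}_{H^t} = r^{d-s-t} \norm{v}_{s,r} \norm{\psi}_{t,r}.
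  \end{equation*}

  (c) By \eqref{eq:reconstruct}, $Qg = \bar{g} \, Q1 + \sum_j Q R_j u_j$. The first term is bounded by $C \kappa$ because of \eqref{eq:small}. To the others we apply (b) with $t = s-1$.

  (d) We apply (c) to $Q = P$ and $\psi = \theta_{z, \delta r}$, for which $\norm{\psi}_{s-1,r} \lesssim \delta^{d/2-s+1} = \delta^{1/2-k}$. With $\kappa = \delta^{d+k}$, we obtain
  \begin{equation*}
    \int \psi \dd \mu
    = \int \psi \dd \phi + \dualp{Pg, \psi}
    \ge c \delta^d r^d - C \delta^{d+1/2} r^d
    > 0
  \end{equation*}
  for small $\delta$. Hence, there is a neuron in $B(z, 2\delta r)$ with $a_i > 0$. It satisfies $u(w_i) = 0$ by Lemma \ref{lemma:optimality}, and $|\nabla u| \lesssim \kappa r^{q-1}$ on $B(z,8r)$ by (a) and \eqref{eq:scaled}. This bounds $u(z)$.

\end{proof}

Part (d) improves the pointwise bound for $u$ by the factor $\delta$. The next lemma uses stability to transfer this gain to the $H^s$ norm.

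\begin{lemma} \label{lemma:step}
  There are $\delta, \eta, r_0 > 0$ such that the following holds. If $r$ is regular and $G(r) \le \eta \gamma r^d$, then $r/2$ is regular.
\end{lemma}

\begin{proof}

  Let $z \in V_{r/2}$. Since $r \le 10^{-5}$, we have $\sqrt{r} - \sqrt{r/2} \ge 40 r$. Hence Lemma \ref{lemma:regular} applies at all points of $B(z,16r)$. Fix $j$ and set
  \begin{align*}
    X & = X_j, & u & = u_j, & \theta & = \theta_{z,r}, & v & = \theta_{z,8r} u, & \psi & = \theta^2 u.
  \end{align*}
  Then $\theta v = \theta u$, and parts (a) and (d) give
  \begin{align} \label{eq:v}
    \norm{v}_{s,r} & \lesssim \kappa r^q, &
    \norm{v}_{L^\infty} & \lesssim \delta \kappa r^q.
  \end{align}
  The same bounds hold for $\theta v$ and $\psi$. We estimate all terms of \eqref{eq:identity} in units of
  \begin{equation*}
    \Lambda := r^{2q+d-2s} = r^{q+d-1} = r^{2d+2k-1}.
  \end{equation*}

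  \emph{Step 1: The left hand side.} By part (b) with $t=s$,
  \begin{equation*}
    |\dualp{P(u-v), \psi}| \lesssim \kappa r^{-1} \norm{\psi}_{L^1} \lesssim \delta \kappa^2 \Lambda.
  \end{equation*}
  For the remaining part, we write
  \begin{equation*}
    \dualp{Pv, \theta^2 v}
    = \norm{A \theta v}_{L^2}^2 - \dualp{[A,\theta] v, A \theta v} + \dualp{Av, [A,\theta] \theta v}.
  \end{equation*}
  By \eqref{eq:kato-ponce}, \eqref{eq:scaled} and \eqref{eq:v},
  \begin{equation*}
    \norm{[A,\theta] v}_{L^2}
    \lesssim r^{d/2-s} \left( \norm{v}_{s-1,r} + \norm{v}_{L^\infty} \right)
    \lesssim \delta^{1/s} \kappa \Lambda^{1/2},
  \end{equation*}
  and likewise for $\theta v$. The $L^2$ norms of $Av$ and $A \theta v$ are at most $C \kappa \Lambda^{1/2}$. Therefore
  \begin{equation} \label{eq:step-1}
    \dualp{Pu, \psi} \ge c \norm{\theta u}_{H^s}^2 - C \delta^{1/s} \kappa^2 \Lambda.
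  \end{equation}

  \emph{Step 2: The last two terms.} Part (c) and $\kappa \le 1$ give $|\dualp{P'g, \psi}| \lesssim r^{d+q} = r \Lambda$. Furthermore,
  \begin{equation*}
    \int X \psi \dd \phi = \int (\phi - \phi(z)) X \psi \dd w - \phi(z) \int \psi \vdiv X \dd w.
  \end{equation*}
  Since $|\psi| + r |X \psi| \lesssim r^q$, we obtain
  \begin{equation} \label{eq:step-2}
    |\dualp{P'g, \psi}| + \left| \int X \psi \dd \phi \right| \lesssim (\omega(2r) + r) \Lambda.
  \end{equation}

  \emph{Step 3: The outer weights.} Let $S = \sum_{w_i \in B(z,2r)} a_i^2$. From $\gamma a_i = -g(w_i)$ and part (c), we have
  \begin{equation*}
    \gamma S
    \le - \int \theta_{z,2r} g \dd \mu
    \lesssim r^d G(r) + r^d \norm{\theta_{z,2r} g}_{s-1,r}.
  \end{equation*}
  Choose an integer $n \in [s-1, s]$. The product rule, $\nabla g = \sum_j u_j X_j$ and part (a) give
  \begin{equation*}
    \norm{\theta_{z,2r} g}_{s-1,r}
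    \lesssim \sum_{l=0}^n r^{l-d/2} \norm{\nabla^l g}_{L^2(B(z,4r))}
    \lesssim G(r) + r^{q+1}.
  \end{equation*}
  With the assumption on $G(r)$ and $q+1 = d + 2k + 1$, we conclude that
  \begin{equation*}
    S \lesssim \left( \eta + r_0/\gamma_0 \right) r^{2d}.
  \end{equation*}

  \emph{Step 4: Stability.} We apply the third part of Lemma \ref{lemma:optimality}. For the at most $D$ exceptional neurons, we use $|a_i| \le S^{1/2}$ and $|X^2 g| = |Xu| \lesssim r^{q-1}$. This yields
  \begin{equation} \label{eq:step-4}
    - \sum_i \theta(w_i)^2 a_i X^2 g(w_i)
    \lesssim r^{2k-1} S + r^{q-1} S^{1/2}
    \lesssim \left( \eta + r_0/\gamma_0 \right)^{1/2} \Lambda.
  \end{equation}

  \emph{Step 5: Conclusion.} We insert \eqref{eq:step-1}, \eqref{eq:step-2} and \eqref{eq:step-4} into \eqref{eq:identity}. By definition, $\max_j \norm{\theta u_j}_{H^s}^2 = E(z,r)^2 \Lambda$. Since $\theta_{z,r/2} = \theta_{z,r/2} \theta$, we also have $E(z,r/2) \lesssim E(z,r)$. Hence
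  \begin{equation} \label{eq:improvement}
    E(z,r/2)^2 \le C_* \delta^{1/s} \kappa^2 + C_* \left[ \omega(2r_0) + r_0 + \left( \eta + r_0/\gamma_0 \right)^{1/2} \right],
  \end{equation}
  where $C_*$ depends only on $\sigma$ and $\phi_\pm$. We choose $\delta$ so that part (d) holds and $C_* \delta^{1/s} \le 1/2$. This fixes $\kappa$. Then we choose $\eta$ and $r_0$ so that the second summand is at most $\kappa^2/2$. It follows that $E(z,r/2) \le \kappa$.

\end{proof}

\subsection{Proof of Theorem \ref{th:equidistribution}}

We fix $\delta$, $\eta$ and $r_0$ as in Lemma \ref{lemma:step} and $\epsilon_0$ as in Lemma \ref{lemma:start}. From now on, constants may depend on $\delta$, $\eta$, $r_0$, $\gamma_0$ and $\Sigma$. They do not depend on $\epsilon_0$, which we decrease further when necessary.

\paragraph{The Last Scale}

Suppose that $G(r) \le \eta \gamma r^d$ for all dyadic $r \le r_0$. Then $g = 0$ on $\Sigma_{t_0}$, so that all neurons in this set have $a_i = 0$. This contradicts Lemma \ref{lemma:regular}(d) for $r = r_0$ and $z \in \Sigma$.

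Hence, there is a largest dyadic $h \le r_0$ with $G(h) > \eta \gamma h^d$. By \eqref{eq:small}, we have $h < r_0$, and by induction with Lemma \ref{lemma:step}, the radius $h$ is regular. Since $G(h) \le G(2h) \le \eta \gamma (2h)^d$, we obtain
\begin{align} \label{eq:last-scale}
  G(h) & \sim \gamma h^d, &
  |\nabla g| & \lesssim h^{d+2k} \quad \text{on } V_h.
\end{align}
By \eqref{eq:a-priori}, we have $h^d \lesssim \epsilon_0^{1/2}$, so that $h$ is as small as we please.

\paragraph{Outer Weights}

Any two points of $V_h$ are joined within $V_h$ by a path of bounded length. Indeed, each point is joined to $\Sigma$ by a shortest geodesic, and $\Sigma$ is covered by a fixed finite family of balls $B(y,t_0)$, $y \in \Sigma$, with connected union. Therefore, \eqref{eq:last-scale} implies that on $V_h$
\begin{equation*}
  \osc g \lesssim h^{d+2k} \lesssim \frac{h^{2k}}{\gamma} G(h).
\end{equation*}
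For small $\epsilon_0$, the oscillation is at most $G(h)/2$, so that $g$ has a constant sign on $V_h$. By Lemma \ref{lemma:regular}(d), this sign is negative. We set $\alpha := -g(z_0)/\gamma$ for some $z_0 \in \Sigma$. Then $\alpha \sim h^d$, and $\gamma a_i = -g(w_i)$ yields
\begin{align} \label{eq:equal-weights}
  a_i & \ge \frac{\alpha}{2}, &
  \left| \frac{a_i}{\alpha} - 1 \right| & \lesssim \frac{h^{2k}}{\gamma} &
  & \text{for all } w_i \in V_h.
\end{align}
This is the first claim.

\paragraph{Inner Weights}

Let $\zeta$ be a bump at scale $t \le r_0$, supported in a ball $B(y,t) \subset \Sigma_{t_0/2}$. The operators $Q_j := (P R_j)^*$ have order $q$, and by \eqref{eq:reconstruct}
\begin{equation*}
  \int \zeta \dd (\mu - \phi) = \bar{g} \dualp{P1, \zeta} + \sum_j \dualp{u_j, Q_j \zeta}.
\end{equation*}
The $L^1$ norm of $Q_j \zeta$ on $B(y,2t)$ is at most $C t^{d/2} \norm{\zeta}_{H^q} \lesssim t^{d-q}$. Outside of this ball, \eqref{eq:kernel} gives $|Q_j \zeta| \lesssim t^d \dist(\cdot, y)^{-d-q}$. Hence $\norm{Q_j \zeta}_{L^1} \lesssim t^{d-q}$, and $|Q_j \zeta| \lesssim t^d$ outside of $\Sigma_{t_0}$. We bound $u_j$ by \eqref{eq:last-scale} in $\Sigma_{t_0}$ and by \eqref{eq:a-priori} elsewhere, to obtain
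\begin{equation} \label{eq:bump}
  \left| \int \zeta \dd (\mu - \phi) \right| \lesssim t^d \left[ (h/t)^q + \loss^{1/2} \right].
\end{equation}

Now let $B = B(z,r)$ be as in the theorem and take a partition of unity at scale $t = (\alpha^{1/d} r)^{1/2} \le r$. The indicator of $B$ lies between the sum of the bumps supported in $B$ and the sum of those that meet $B$. Both sums have at most $C (r/t)^d$ terms, are supported in $\Sigma_{t_0/2}$, where $\mu \ge 0$, and differ on a set of volume at most $C t r^{d-1}$. Thus \eqref{eq:bump} gives
\begin{equation*}
  |\mu(B) - \phi(B)|
  \lesssim r^d \left[ t/r + (h/t)^q + \loss^{1/2} \right]
  \lesssim \phi(B) \left[ (\alpha^{1/d}/r)^{1/2} + \loss^{1/2} \right].
\end{equation*}
By \eqref{eq:equal-weights}, the number $N$ of neurons in $B$ satisfies $|\alpha N - \mu(B)| \lesssim h^{2k} \mu(B)$. Since $h^{2k} \lesssim (\alpha^{1/d}/r)^{1/2}$, the second claim follows.

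Finally, for $r = r_0$ and small $\epsilon_0$, the second claim gives $\alpha N \sim 1$. Hence $\alpha \gtrsim 1/m$ and $\loss \ge \gamma N \alpha^2 / 4 \gtrsim \gamma \alpha$. This completes the proof. \qed

\section{Proof of Main Results: Approximation}

\subsection{Proof of Theorem \ref{th:approximation}: Approximation Error}
\label{sec:proof:approximation}

We use Appendix \ref{sec:proof:equidistribution} with $\Sigma = \wdom$ and $t_0 = 1$. For small $\epsilon_0$, \eqref{eq:a-priori} and \eqref{eq:equal-weights} give $m \alpha \sim \mu(\wdom) \sim 1$. Therefore
\begin{align*}
  h & \sim m^{-1/d}, &
  \lambda & \sim \gamma \alpha \lesssim \epsilon_0.
\end{align*}

\paragraph{The Mean Field Minimizer}

Define
\begin{align*}
  b & := \frac{\snorm{f}_B}{1 + \lambda \dualp{P1, 1}}, &
  \phi_\lambda & := \phi - \lambda b \, P1, &
  f_\lambda & := \int \sigma \dd \phi_\lambda.
\end{align*}
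For small $\epsilon_0$, we have $\phi_\lambda \ge \phi_-/2$, so that $\snorm{f_\lambda}_B = \phi_\lambda(\wdom) = b$. Moreover, $\norm{f_\lambda - f} \sim \lambda$ and $K(\phi_\lambda - \phi) = -\lambda b$ is constant. Hence, for every $F = \int \sigma \dd \nu$,
\begin{equation} \label{eq:expand}
  \norm{F - f}^2 = \norm{F - f_\lambda}^2 - 2 \lambda b \, (\nu(\wdom) - b) + \norm{f_\lambda - f}^2.
\end{equation}
Since $\snorm{F}_B^2 - 2 b \, \nu(\wdom) + b^2 \ge 0$, this shows that $f_\lambda$ is the unique minimizer of \eqref{eq:mean-field}, with $\loss_\lambda = \norm{f_\lambda - f}^2 + \lambda b^2$. For $\nu = \mu$, identity \eqref{eq:expand} becomes
\begin{equation} \label{eq:excess}
  \loss(\va, \vw) - \loss_\lambda = \norm{f_{\va,\vw} - f_\lambda}^2 + \gamma \sum_{i=1}^m \left( a_i - \frac{b}{m} \right)^2.
\end{equation}

\paragraph{Upper Bounds}

Let $e := g + \lambda b = K(\mu - \phi_\lambda)$. Then $e(w_i) = -\gamma (a_i - b/m)$, and averaging over $i$ gives
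\begin{equation*}
  \frac{1}{m} \sum_{i=1}^m e(w_i) = - \lambda (\mu(\wdom) - b) = - \lambda \dualp{e, P1}.
\end{equation*}
By \eqref{eq:last-scale}, we have $\osc e \lesssim h^q$. Replacing $e$ by its mean on both sides therefore shows that $|\bar{e}| (1 + \lambda \dualp{P1,1}) \lesssim h^q$. Thus $\norm{e}_{L^\infty} \lesssim h^q$ and $|a_i - b/m| \lesssim h^q / \gamma$. This proves \eqref{eq:weights}. It also bounds the last term of \eqref{eq:excess} by $C m h^{2q} \lesssim h^{d+4k} \le h^{2s}$.

For the other term, let $\zeta_y$ be a partition of unity at scale $h$, which has at most $C h^{-d}$ members. By parts (a) and (b) of Lemma \ref{lemma:regular}, with $t = s$,
\begin{equation*}
  \norm{u_j}_{H^s}^2
  \lesssim \sum_y \dualp{P u_j, \zeta_y u_j}
  \lesssim h^{-d} h^{d-1} h^q
  = h^{2s-2}.
\end{equation*}
Interpolation with $\norm{u_j}_{L^2} \lesssim h^{2s-1}$ yields
\begin{equation*}
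  \norm{u_j}_{H^{s-1}}
  \lesssim \norm{u_j}_{L^2}^{1/s} \norm{u_j}_{H^s}^{1-1/s}
  \lesssim h^{[(2s-1) + (s-1)^2]/s}
  = h^s.
\end{equation*}
By \eqref{eq:coercive} and \eqref{eq:reconstruct}, it follows that
\begin{equation*}
  \norm{f_{\va,\vw} - f_\lambda}
  \lesssim \norm{e}_{H^s}
  \lesssim |\bar{e}| + \sum_j \norm{u_j}_{H^{s-1}}
  \lesssim h^s.
\end{equation*}
With \eqref{eq:excess} and $\norm{f_\lambda - f} \lesssim \lambda$, this proves \eqref{eq:error} and the last two inequalities in \eqref{eq:particle}.

\paragraph{Lower Bounds}

Let $\nu$ be $\phi$ or $\phi_\lambda$ and let $\mu'$ be any measure with at most $m$ atoms. For $t = c m^{-1/d}$ with small $c$, there are $2m$ disjoint balls $B(y,2t)$. We select $m$ of them that contain no atom and let $\psi$ be the sum of the corresponding bumps $\theta_{y,t}$. Then $\int \psi \dd (\nu - \mu') \gtrsim 1$. Moreover, $\norm{\psi}_{H^n} \lesssim t^{-n}$ for integers $n$, and by interpolation for $n = s$. Hence $\norm{\nu - \mu'}_{H^{-s}} \gtrsim m^{-s/d}$. By \eqref{eq:coercive}, this gives both lower bounds. \qed

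\subsection{Proof of Theorem \ref{th:landscape}: The Full Landscape}
\label{sec:proof:landscape}

After scaling $f$ and $\va$, we may assume that $\bar{\phi} = 1$. For $\Sigma = \wdom$, the proofs above use $\phi$ only through the bounds $\phi_\pm$ and the term $\omega(2r_0)$ in \eqref{eq:improvement}. If $\delta_0 \le 1/2$, we can take $\phi_- = 1/2$, $\phi_+ = 2$, $\gamma_0 = 1$ and $\omega \le 2 \delta_0$. Hence, for all sufficiently small $\delta_0$, both theorems hold with one level $\epsilon_0$ that depends only on $\sigma$. It remains to show that every stable point has $\loss \le \epsilon_0$.

The outer weights of a stable point minimize the loss for the given $\vw$. Hence $\loss \le \norm{f}^2 \lesssim 1$, which implies $\sum_i a_i^2 \lesssim 1/\gamma \le \delta_0$ and, by \eqref{eq:a-priori}, $|\mu(\wdom)| \lesssim 1$. Since $a_i \nabla g(w_i) = 0$, we have $a_i \Delta g(w_i) = a_i \sum_j X_j^2 g(w_i)$. Thus, the second part of Lemma \ref{lemma:optimality} and $\int \Delta g \dd w = 0$ give
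\begin{equation*}
  \dualp{Pg, -\Delta g}
  = - \sum_i a_i \Delta g(w_i) + \int (\phi - 1) \Delta g \dd w
  \lesssim \delta_0 + \delta_0 \norm{g - \bar{g}}_{H^2}.
\end{equation*}
As $P$ commutes with $\Delta$, the left hand side equals $\norm{A (-\Delta)^{1/2} g}_{L^2}^2 \gtrsim \norm{g - \bar{g}}_{H^{s+1}}^2$. It follows that $\osc g \lesssim \delta_0^{1/2}$. Since $\frac{1}{m} \sum_i g(w_i) = -\lambda \mu(\wdom)$ and $\lambda \le \delta_0$, we obtain $\norm{g}_{L^\infty} \lesssim \delta_0^{1/2}$. Finally, $\gamma a_i = -g(w_i)$ implies
\begin{equation*}
  \loss = \int g \dd (\mu - \phi) + \gamma \sum_i a_i^2 = - \int g \dd \phi \lesssim \delta_0^{1/2},
\end{equation*}
which is at most $\epsilon_0$ for small $\delta_0$. \qed

\section{Examples and Training}

\subsection{Proof of Lemma \ref{lemma:elliptic}}
\label{sec:proof:elliptic}

We identify functions on $\wdom$ with even functions on $\sphere$. Let $\varrho$ be the input density and $(T\nu)(x) = \int |w \cdot x|^k \dd \nu(w)$, so that $K = T \varrho T$. On spherical harmonics of even degree $n$, the generalized cosine transform $T$ has the eigenvalue $(-1)^{n/2} F(n)$, where \cite{Rubin2002}
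\begin{equation*}
  F(n) = c_{d,k} \frac{\Gamma\left( \frac{n-k}{2} \right)}{\Gamma\left( \frac{n+k+d+1}{2} \right)}
\end{equation*}and $c_{d,k} \ne 0$. For odd $k$, these numbers are finite and non-zero. By Stirling's series, they are the values of a classical elliptic symbol of order $-s$. In particular, $T$ is a bijection of the smooth even functions. It maps $1$ to a positive constant, which proves the claims on $\phi$.

The operator $N = \sqrt{-\Delta + (d-1)^2/4} - (d-1)/2$ is elliptic of order one and has eigenvalues $n$. Thus $T = F(N) U$ with $U = e^{i \pi N / 2} = U^{-1}$, and
\begin{equation*}
  K = F(N) \, U \varrho \, U^{-1} F(N).
\end{equation*}
By the functional calculus, $F(N)$ is a classical elliptic operator of order $-s$. By Egorov's theorem, $U \varrho U^{-1}$ is a classical operator of order zero whose principal symbol is $\varrho$ composed with the geodesic flow, and hence positive. See \cite[Chapters VIII and XII]{Taylor1981} for both facts. Therefore, $K$ is elliptic of order $-2s$. It is injective because $T$ is.

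The function $\norm{\sigma(w)}^2$ is a positive polynomial on $\sphere$. If $\varrho$ is constant, so is this polynomial, and $K = \varrho F(N)^2$ commutes with $\Delta$. \qed

\subsection{Proof of Lemma \ref{lemma:example}}
\label{sec:proof:example}

After normalization, we have the well known formula
\begin{align} \label{eq:arcsin}
  \dualp{\sigma(w), \sigma(v)} & = \Phi(w \cdot v), &
  \Phi(t) & = \frac{2}{\pi} \left( \sqrt{1-t^2} + t \arcsin t \right).
\end{align}
With $c = 2/\pi < 1$, the expansions are $\Phi(t) = c + c t^2/2 + O(t^4)$ and $\Phi(\cos \vartheta) = 1 - \vartheta^2/2 + O(|\vartheta|^3)$.

Place the neurons as stated and choose the outer weights optimally. They are equal within each group and the residual has the form $-x \sigma(e_1) + y \sigma(e_2)$. Comparison with the exact representation of $f$ gives $\loss \le 2\gamma/n$, so that $|x|, |y| \le 1/2$ for large $C$. The equations $\gamma a_i = -g(w_i)$ read
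\begin{align*}
  x - c y & = \gamma \frac{1-x}{n}, &
  y - c x & = \gamma \frac{1-y}{m-n}.
\end{align*}
Hence $x$ and $y$ are positive and of order $\gamma/n$.

By the expansions of $\Phi$, the gradient of $g$ vanishes at $e_1$ and $e_2$, and
\begin{align*}
  \nabla^2 g(e_1) & = x I + c y \, e_2 e_2^T, &
  \nabla^2 g(e_2) & = - y I - c x \, e_1 e_1^T.
\end{align*}
Thus, we have a critical point at which all matrices $a_i \nabla^2 g(w_i)$ are positive definite. Half the Hessian of the loss in direction $(\dot{\va}, \dot{\vw})$ equals
\begin{equation*}
  \big\| \dot{f}_{\va,\vw} \big\|^2 + \gamma |\dot{\va}|^2 + \sum_i a_i \nabla^2 g(w_i)(\dot{w}_i, \dot{w}_i),
\end{equation*}
which is positive definite. \qed

\subsection{Proof of Corollary \ref{cor:flow}}
\label{sec:proof:flow}

Let $y_i = \dualp{f, \sigma(w_i)}$ and $M = [\Phi(w_i \cdot w_j)]_{ij} + \gamma I$. Then
\begin{align} \label{eq:reduced}
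  L(\vw) & = \norm{f}^2 - y^T M^{-1} y, &
  \loss(\va,\vw) & = L(\vw) + \big| M^{1/2} (\va - M^{-1} y) \big|^2.
\end{align}
For a rotation $O$, we have $\dualp{f, \sigma(O e_1)} = \dualp{f \circ O, \sigma(e_1)}$, so that $y_i$ is analytic in $w_i$. The function $\Phi$ in \eqref{eq:arcsin} is subanalytic on $[-1,1]$. Hence $L$ is a subanalytic $C^2$ function on the compact analytic manifold $\wdom^m$. By the gradient inequality for such functions \cite{Kurdyka1998}, every trajectory of \eqref{eq:flow} has finite length and converges to a critical point.

The time one map of the flow is a $C^1$ diffeomorphism, with derivative $\exp(-\nabla^2 L)$ at critical points. For such maps, the initial points whose iterates converge to a fixed point with an eigenvalue of modulus larger than one form a null set \cite{Lee2019}. Hence, the Hessian of $L$ at the limit is almost surely positive semi-definite. By \eqref{eq:reduced}, the limit with $\va = M^{-1} y$ is stable for $\loss$.

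At initialization, we compare with the outer weights $a_i = \phi(w_i)/m$. For these, the network is an average of $m$ independent unbiased estimators of $f$, so that
\begin{equation*}
  \EEE L(\vw(0)) \le \frac{1+\gamma}{m} \int \phi^2 \dd w.
\end{equation*}
Since $L$ decreases along the flow, Markov's inequality gives the stated bound on the loss. This bound is at most $\epsilon_0$ for $m \ge C \gamma / \tau$, and it implies $\alpha \lesssim \loss/\gamma \lesssim 1/(\tau m)$. \qed

\end{document}
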